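\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\adv{{\rm adv}}
\def\sign{{\rm sign}}

\newtheorem{theorem}{Theorem}

\title{A short proof of the convergence rate of the\\ adaptive nearest neighbor rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balsubramani, Dasgupta, Freund and Moran that their adaptive nearest neighbor rule labels a query $x$ correctly after about $1/\adv(x)$ examples, where $\adv(x)$ is the ``advantage'' of $x$. The original proof rests on a uniform convergence theorem for conditional probabilities, which in turn rests on the relative deviation bounds of Vapnik--Chervonenkis (VC) theory. The proof here is a union bound over $n+2$ binomial tail events. It uses no VC theory, symmetrization or tie-breaking, and holds in every separable metric space.

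A separate short argument proves the version that is uniform over queries, together with the theorem on conditional probabilities itself.
\end{abstract}

\section{Introduction}

We give an elementary analysis of the adaptive nearest neighbor rule of Balsubramani, Dasgupta, Freund and Moran~\cite{BDFM19}. To classify a query $x$ from $n$ examples with labels in $\{\pm1\}$, this rule grows a ball around $x$. It stops as soon as the $k$ labels in the ball have a sum of magnitude more than $t\sqrt{k}$, where $t$ is of order $\sqrt{\log n}$, and it outputs the sign of the sum.

The main theorem of \cite{BDFM19} concerns i.i.d.\ data from an arbitrary distribution. Suppose that a ball $B$ around $x$ has probability mass $p$ and mean label $\gamma>0$, and that the smaller balls around $x$ also have positive mean label. The theorem says that the rule is likely to output $+1$ once $n$ exceeds $1/(p\gamma^2)$ by a logarithmic factor.

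It is easy to see that the rule will stop by the time it reaches $B$, since this is a statement about one fixed set. The work lies in showing that it does not stop earlier with the wrong sign. There is a continuum of smaller balls, and the data decide which of them are examined. Nor can one just condition on the locations of all the examples. The hypothesis constrains only averages over balls, so individual examples near $x$ may favor either label.

Our proof conditions on a single example. The points that the rule has seen at any moment are exactly those strictly closer to $x$ than some training point $x_j$ that it has not yet seen. Once $x_j$ is given, the open ball through $x_j$ is a fixed set that excludes $x_j$, and the other $n-1$ examples are still i.i.d. So it suffices to apply Hoeffding's inequality once for each $j$.

\subsection{Relation to other work in nonparametric estimation}

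The only earlier proof of the theorem that we know is the one in \cite{BDFM19}. We keep its outline: the large ball triggers the right answer, and no smaller ball triggers the wrong one. What we replace is the uniform convergence machinery that supports both steps.

The closest precedent for our argument is the analysis of ordinary $k$-nearest neighbor by Chaudhuri and Dasgupta~\cite{CD14}. They count the points in a ball with a Chernoff bound, pass from closed balls to open ones, and apply Hoeffding's inequality conditionally on the $(k+1)$st neighbor. We borrow these ideas, but condition on the point with a given \emph{index} instead of the point with a given \emph{rank}. Section~\ref{sec:comparison} explains what this saves. Related rules for choosing $k$ from the labels are studied in \cite{RK19,CW21}, with guarantees that assume smoothness.

For the uniform results, the background is the relative deviation inequality of Vapnik and Chervonenkis~\cite{VC74,AST93,BBL05}. Portier~\cite{Por26} has recently sharpened it, with a proof based on symmetrization and convexity. Inequality~(\ref{eq:root}) below is that inequality, up to constants, on the classical square-root scale for counts~\cite{Bar36}, and we claim no novelty for it. We prove it by the ghost sample method of \cite{VC71}, with a second-moment step like the one in \cite{Pan02}. The benefit of this scale is that conditional probabilities can then be handled by a single Lipschitz estimate.

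\paragraph{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:alg} fix the notation and the algorithm. Sections~\ref{sec:rates} and~\ref{sec:consistency} state the rates and the resulting consistency theorem, which are proved in Appendix~\ref{sec:proofs}. The entire proof of the main theorem is in Appendices~\ref{sec:tails} and~\ref{sec:main-proof}. Appendix~\ref{sec:conditional} treats conditional probabilities and is used only for the uniform rate.

\section{Setup}\label{sec:setup}

Let $(\X,d)$ be a separable metric space, and let $(X,Y)$ have a Borel distribution $P$ on $\X\times\{\pm1\}$. Write $\mu$ for the law of $X$. The \emph{bias} of a point and of a measurable set are
\[
\eta(x)=\E(Y\mid X=x), \qquad \eta(S)=\frac{1}{\mu(S)}\int_S\eta\,d\mu ,
\]
with $\eta(S)=0$ if $\mu(S)=0$. Wherever $\eta(x)\neq0$, the Bayes-optimal label is $g^*(x)=\sign(\eta(x))$.

Balls $B(x,r)=\{z:d(x,z)\le r\}$ are closed unless we say otherwise, and $B(x,\infty)=\X$. For $0<p\le1$, put
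\[
r_p(x)=\inf\{r\ge0:\mu(B(x,r))\ge p\}\in[0,\infty].
\]
By continuity of measure, $\mu(B(x,r_p(x)))\ge p$. Logarithms are natural.

\section{The adaptive nearest neighbor algorithm}\label{sec:alg}

The training examples $(x_1,y_1),\dots,(x_n,y_n)$ are independent draws from $P$. Define the \emph{count} and the \emph{score} of a set $S\subseteq\X$ by
\[
\#_n(S)=|\{i:x_i\in S\}|, \qquad T_n(S)=\frac{1}{\sqrt{\#_n(S)}}\sum_{i:\,x_i\in S}y_i ,
\]
with $T_n(S)=0$ if the count is zero. A confidence parameter $0<\delta<1$ determines the threshold
\begin{equation}\label{eq:t}
t=c_1\sqrt{\log(n/\delta)} .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{The classifier $g_n$.} Given a query $x$, examine the balls $B(x,d(x,x_i))$ in order of increasing radius. At the first one with $|T_n|>t$, stop and output the sign of its score. If there is none, output ``?''.
\end{minipage}}
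\end{center}

This is the rule of \cite{BDFM19}, where the test is written as a comparison of the average of $k$ labels with $\Delta=t/\sqrt k$. When the balls of $\X$ have VC dimension at most $d_0$, that paper also considers the threshold
\begin{equation}\label{eq:t-vc}
t=c_1\sqrt{d_0\log n+\log(1/\delta)} .
\end{equation}
The absolute constant $c_1$ produced by its analysis exceeds $60$. Our results cover that value: we allow any $c_1\ge2$ in (\ref{eq:t}) and any $c_1\ge15$ in (\ref{eq:t-vc}).

\section{Advantage and rates of convergence}\label{sec:rates}

Following \cite{BDFM19}, for $0<p,\gamma\le1$ call $x$ \emph{$(p,\gamma)$-salient} if $\eta(x)\ne0$ and, with $s=g^*(x)$,
\begin{itemize}
\item $s\,\eta(B(x,r_p(x)))\ge\gamma$, and
\item $s\,\eta(B(x,r))>0$ whenever $r<r_p(x)$ and $\mu(B(x,r))>0$.
\end{itemize}
The \emph{advantage} $\adv(x)$ is the supremum of $p\gamma^2$ over these pairs, and is zero if there are none.

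\subsection{Finite-sample bounds}

The main result is Theorem~1 of \cite{BDFM19}. We prove it with an explicit sufficient condition and with failure probability $\delta^2\le\delta$.

\begin{theorem}[Pointwise rate]\label{thm:pointwise}
Use threshold (\ref{eq:t}) with $c_1\ge2$ and $n\ge2$. Every $x\in\X$ with $n\cdot\adv(x)>8t^2$ satisfies
\[
\pr\big(g_n(x)\ne g^*(x)\big)\le\delta^2 .
\]
In particular, for a constant $C$ depending only on $c_1$, this bound holds whenever
\begin{equation}\label{eq:size}
n\ge\frac{C}{\adv(x)}\max\left(\log\frac{e}{\adv(x)},\ \log\frac1\delta\right).
\end{equation}
\end{theorem}

With the larger threshold, one training set serves all queries at once. This is Theorem~2 of \cite{BDFM19}.

\begin{theorem}[Uniform rate]\label{thm:uniform}
Let the balls of $\X$ have VC dimension at most $d_0$, where $d_0\ge1$. Use threshold (\ref{eq:t-vc}) with $c_1\ge15$ and $n\ge2$. With probability at least $1-\delta$, we have $g_n(x)=g^*(x)$ for all $x$ with $n\cdot\adv(x)>4t^2$. For a constant $C$ depending only on $c_1$, these include all $x$ with
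\begin{equation}\label{eq:size-vc}
n\ge\frac{C}{\adv(x)}\max\left(d_0\log\frac{e\,d_0}{\adv(x)},\ \log\frac1\delta\right).
\end{equation}
\end{theorem}

\paragraph{Two details of the statements.}
First, \cite{BDFM19} prints $\log(1/\adv(x))$ where (\ref{eq:size}) has $\log(e/\adv(x))$. The printed condition, with constant $3C$, implies (\ref{eq:size}) unless $\delta>1/2$, $\adv(x)>1/2$ and $n<4C$ all hold. In that corner the printed statement is false. If $\eta\equiv1$ then $\adv(x)=1$, so it admits $n=2$ for $\delta$ near $1$. But then every score is at most $\sqrt2<t$, and the output is always ``?''.

Second, we display the dependence on $d_0$, which \cite{BDFM19} leaves inside $C$. Some dependence is necessary, since the rule always abstains when $n\le t^2$.

\subsection{A comparison with earlier proofs}\label{sec:comparison}

The proof of Theorem~\ref{thm:pointwise} in \cite{BDFM19} starts from the two-sided relative deviation inequality, quoted from \cite{BBL05}. It applies this to a class of intersections, whose growth function is bounded by Sauer's lemma. It then estimates a quotient of two such bounds to control conditional probabilities. A second uniform bound, quoted from \cite{CD10}, controls counts. Using \cite{Por26} for the first ingredient would leave the others in place. Our proof needs none of them: its only inputs are two tail bounds for a binomial random variable.

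One could also try to adapt the argument of \cite{CD14} to each $k$ in turn. That argument describes the law of the sample given its $(k+1)$st closest point. To cope with ties, it gives every example an auxiliary random coordinate, defines balls in $\X\times[0,1]$, and relates their biases to those of ordinary balls. Conditioning on $x_j$ does not change the law of the other examples, so these steps disappear.

\section{Universal consistency}\label{sec:consistency}

As in \cite{BDFM19}, the pointwise rate gives consistency under the Lebesgue differentiation condition
\begin{equation}\label{eq:lebesgue}
\lim_{r\downarrow0}\eta(B(x,r))=\eta(x)\quad\text{for $\mu$-almost every $x$}.
\end{equation}

\begin{theorem}[Consistency]\label{thm:consistency}
Assume (\ref{eq:lebesgue}). Let $g_n$ use threshold (\ref{eq:t}) with $c_1\ge2$ and parameter $\delta_n$, where $\sum_n\delta_n<\infty$ and $\log(1/\delta_n)=o(n)$. Then, almost surely,
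\[
\mu\{x:\eta(x)\ne0,\ g_n(x)\ne g^*(x)\}\to0 .
\]
\end{theorem}

Both labels are optimal where $\eta(x)=0$. So if each ``?'' is replaced by an arbitrary label, the risk converges almost surely to the Bayes risk.

\appendix

\section{Analysis and proofs}\label{sec:proofs}

\subsection{Large deviation bounds for one set}\label{sec:tails}

Hoeffding's inequality~\cite{Hoe63} says that, for $t>0$, a sum of $k$ independent $\{\pm1\}$-valued variables falls more than $t\sqrt k$ below its mean with probability at most $e^{-t^2/2}$. Fix a measurable set $S\subseteq\X$. Given which indices $i$ have $x_i\in S$, the corresponding labels are independent with mean $\eta(S)$. Hence
\begin{equation}\label{eq:hoeffding}
\pr\Big(T_n(S)<\eta(S)\sqrt{\#_n(S)}-t\Big)\le e^{-t^2/2}.
\end{equation}
The count $\#_n(S)$ is binomial, and the multiplicative Chernoff bound~\cite{HR90} reads
\begin{equation}\label{eq:chernoff}
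\pr\big(\#_n(S)<n\mu(S)/2\big)\le e^{-n\mu(S)/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pointwise}}\label{sec:main-proof}

By symmetry, assume $g^*(x)=+1$. Choose $p,\gamma$ such that $x$ is $(p,\gamma)$-salient and $np\gamma^2>8t^2$, and let $B=B(x,r_p(x))$.

\paragraph{The rule stops by the time it reaches $B$.}
We have $n\mu(B)\ge np>8t^2$. So by (\ref{eq:hoeffding}) and (\ref{eq:chernoff}), except with probability at most $2e^{-t^2/2}$,
\begin{equation}\label{eq:large}
T_n(B)\ \ge\ \gamma\sqrt{np/2}-t\ >\ t .
\end{equation}

\paragraph{It does not stop earlier with the wrong sign.}
For $j=1,\dots,n$, let
\[
U_j=\{z\in B: d(x,z)<d(x,x_j)\}.
\]
This set is empty, or equal to $B$, or an increasing union of balls $B(x,r)$ with $r<r_p(x)$. By salience, $\eta$ has nonnegative integral over each of these balls, so $\eta(U_j)\ge0$. Moreover, $U_j$ is determined by $x_j$ and does not contain $x_j$. Condition on $x_j$ and apply (\ref{eq:hoeffding}) to the other $n-1$ examples. Except with probability at most $e^{-t^2/2}$, we get
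\begin{equation}\label{eq:small}
T_n(U_j)\ge-t .
\end{equation}

Suppose that (\ref{eq:large}) holds and that (\ref{eq:small}) holds for every $j$. A ball around $x$ with fewer training points than $B$ contains the same training points as $U_j$, where $x_j$ is any closest training point to $x$ outside that ball. Its score is therefore at least $-t$. So the rule either outputs $+1$ at such a ball, or goes on to the ball that has the same training points as $B$ and outputs $+1$ there. Since $c_1\ge2$ and $n\ge2$,
\[
\pr(g_n(x)\ne+1)\ \le\ (n+2)\,e^{-t^2/2}\ \le\ (n+2)\,\delta^2/n^2\ \le\ \delta^2 .
\]

\paragraph{The sample size.}
Assume (\ref{eq:size}) with $C\ge2$, so that $n\ge2$. Write $a=\adv(x)$, let $M\ge1$ be the maximum in (\ref{eq:size}), and put $v=na/M\ge C$. Then
\[
\log\frac n\delta=\log v+\log M+\log\frac1a+\log\frac1\delta\ \le\ (3+\log v)M=\frac{3+\log v}{v}\,na .
\]
This is less than $na/(8c_1^2)$ once $C$ is large enough in terms of $c_1$, which gives $na>8t^2$. \qed

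\subsection{Proof of Theorem~\ref{thm:uniform}}

Apply Theorem~\ref{thm:conditional} of Appendix~\ref{sec:conditional} to the single event $\X\times\{+1\}$ and the conditioning events $B\times\{\pm1\}$, where $B$ ranges over balls. By Sauer's lemma we may take $G=2(2n+1)^{d_0}$, so $4G\le n^{6d_0}$. Let $L=d_0\log n+\log(1/\delta)\ge\log2$. Then $w\le\sqrt{3L}+\sqrt{12L}=\sqrt{27L}$, and thus $2\sqrt2\,w\le15\sqrt L\le t$. By (\ref{eq:score}), with probability at least $1-\delta$ every ball\footnote{No measurability assumption is needed. Apply the theorem to the balls with rational radius and center in a countable dense set. The indicator of any other ball, including $\X$, is a pointwise limit of theirs, and (\ref{eq:all-balls}) passes to the limit.} satisfies
\begin{equation}\label{eq:all-balls}
\Big|T_n(B)-\eta(B)\sqrt{n\mu(B)}\Big|\le t .
\end{equation}

On this event, take any $x$ with $n\cdot\adv(x)>4t^2$, say with $g^*(x)=+1$. It is $(p,\gamma)$-salient for some pair with $\gamma\sqrt{np}>2t$. By (\ref{eq:all-balls}), the ball $B(x,r_p(x))$ has score greater than $t$, and every smaller ball around $x$ has score at least $-t$. Hence $g_n(x)=+1$.

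Finally, assume (\ref{eq:size-vc}). Write $a=\adv(x)$, let $M\ge d_0$ be the maximum there, and put $v=na/M\ge C\ge2$. From $n=v\cdot(M/d_0)\cdot(d_0/a)$ we get $L\le(3+\log v)M$. As before, this gives $na>4t^2$ for large $C$. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}

Take $x$ with $\eta(x)\ne0$ at which the limit (\ref{eq:lebesgue}) holds, say with $\eta(x)>0$. For some $r_0>0$, every ball $B(x,r)$ with $0<r\le r_0$ has bias at least $\eta(x)/2$, and hence positive mass. By continuity of measure, the same bias bound holds for $r=0$ if $x$ is an atom. So $x$ is $(\mu(B(x,r_0)),\eta(x)/2)$-salient and $\adv(x)>0$. This is the argument of \cite[Lemma~3]{BDFM19}.

Since $t^2=o(n)$, Theorem~\ref{thm:pointwise} applies to $x$ for all large $n$. By the Borel--Cantelli lemma, almost surely $g_n(x)=g^*(x)$ eventually. By Fubini's theorem, almost every training sequence has this property for $\mu$-almost every $x$ with $\eta(x)\ne0$. Bounded convergence finishes the proof. \qed

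\section{Uniform convergence of conditional probabilities}\label{sec:conditional}

\subsection{Formal statement}

Let $z_1,\dots,z_n$ be i.i.d.\ from a distribution $P$ on any measurable space, and let $\cA,\cB$ be families of events. Write $\#_n(E)$ for the number of sample points in $E$, and $P_n(A|B)=\#_n(A\cap B)/\#_n(B)$. An undefined conditional probability may be given any value in $[0,1]$. As usual in VC theory, we assume that events which quantify over the families are measurable. This is automatic for countable families.

\begin{theorem}\label{thm:conditional}
Suppose that the family $\mathcal E=\{A\cap B,\ B\setminus A: A\in\cA,B\in\cB\}$ cuts out at most $G$ different subsets of any $2n$ points. For $0<\delta<1$, let $w=\sqrt2+\sqrt{2\log(4G/\delta)}$. With probability at least $1-\delta$, all $A\in\cA$ and $B\in\cB$ satisfy
\begin{align}
\Big|\sqrt{\#_n(B)}\,\big(2P_n(A|B)-1\big)-\sqrt{nP(B)}\,\big(2P(A|B)-1\big)\Big|&\le2\sqrt2\,w, \label{eq:score}\\
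\sqrt{\#_n(B)}\ \big|P_n(A|B)-P(A|B)\big|&\le3w/\sqrt2. \label{eq:conditional}
\end{align}
\end{theorem}

\paragraph{Discussion.}
Sauer's lemma~\cite{Sau72} says that a family of VC dimension at most $d_0$ cuts out at most $(m+1)^{d_0}$ subsets of $m$ points. If $\cA$ and $\cB$ both have dimension at most $d_0$, we may therefore take $G=2(2n+1)^{2d_0}$. Then
\[
w^2\le4+4\log(4G/\delta)\le9\big(d_0\log(8n)+\log(4/\delta)\big),
\]
and (\ref{eq:conditional}) gives
\[
\big|P_n(A|B)-P(A|B)\big|\le\sqrt{\frac{41\,\big(d_0\log(8n)+\log(4/\delta)\big)}{\#_n(B)}} .
\]
This is the uniform convergence theorem of \cite[Theorem~8]{BDFM19}, with $41$ in place of $1000$.

\subsection{Proof of Theorem~\ref{thm:conditional}}

We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:root}
\Big|\sqrt{\#_n(E)}-\sqrt{nP(E)}\Big|\le w\qquad\text{for all }E\in\mathcal E .
\end{equation}
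Draw an independent second sample $z_1',\dots,z_n'$. For a set $E$, let $N,N'$ be its counts in the two samples and let $m=nP(E)$. If $m>0$, then
\[
\E\big(\sqrt{N'}-\sqrt m\big)^2\le\E(N'-m)^2/m\le1 .
\]
So $|\sqrt{N'}-\sqrt m|\le\sqrt2$ with probability at least $1/2$, and this is trivially true if $m=0$.

Put $u=w-\sqrt2$. If the first sample violates (\ref{eq:root}) at some $E$, then with probability at least $1/2$ over the second sample, that $E$ has $|\sqrt N-\sqrt{N'}|>u$. Multiplying by $\sqrt N+\sqrt{N'}\ge\sqrt{N+N'}$, we obtain
\[
\pr\big(\text{(\ref{eq:root}) fails}\big)\le2\,\pr\Big(\exists E\in\mathcal E:\ |N-N'|>u\sqrt{N+N'}\Big).
\]
Now swap each $z_i$ with $z_i'$ independently with probability $1/2$, which preserves the joint law. Given the points before swapping, there are at most $G$ sets to consider. For each of them, $N+N'$ is fixed and $N-N'$ is a sum of at most $N+N'$ independent fair signs. By Hoeffding's inequality, the right-hand side is at most $4Ge^{-u^2/2}=\delta$.

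Assume (\ref{eq:root}), fix $A$ and $B$, and define two vectors in the plane,
\[
\xi_n=\Big(\sqrt{\#_n(A\cap B)},\ \sqrt{\#_n(B\setminus A)}\Big),\qquad
\xi=\Big(\sqrt{nP(A\cap B)},\ \sqrt{nP(B\setminus A)}\Big).
\]
They satisfy $\|\xi_n-\xi\|\le\sqrt2\,w$. Let $\phi(a,b)=(a^2-b^2)/\sqrt{a^2+b^2}$, with $\phi(0,0)=0$. In polar coordinates $\phi=\rho\cos2\theta$. It is continuous, and away from the origin its gradient has squared length $\cos^22\theta+4\sin^22\theta\le4$. So $\phi$ is $2$-Lipschitz.

The left-hand side of (\ref{eq:score}) is exactly $|\phi(\xi_n)-\phi(\xi)|$, which proves (\ref{eq:score}). Also,
\[
2\sqrt{\#_n(B)}\,\big(P_n(A|B)-P(A|B)\big)=\phi(\xi_n)-\phi(\xi)+\big(\|\xi\|-\|\xi_n\|\big)\big(2P(A|B)-1\big).
\]
The right-hand side has magnitude at most $3\|\xi_n-\xi\|\le3\sqrt2\,w$, which proves (\ref{eq:conditional}). \qed

\end{document}
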